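# An Oversampling Threshold for the Randomized Root-to-Leaves Hierarchical Tucker Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-to-leaves algorithms for the hierarchical Tucker decomposition owe their speed to randomized singular value decompositions (SVDs), but their polynomial error bound was proved for exact SVDs. We determine how much oversampling is needed to keep this bound. For target rank $r$, Gaussian sketches with at least $2r+1$ columns enlarge it by a factor of at most $\sqrt2$ in root mean square, on every dimension tree. Below this size, the standard range finder has an error that is exponential in the depth of the tree. The growth occurs for every tensor of the target rank under weak, high-dimensional white noise, at a rate that matches our upper bound. Row sketches and power iterations also need oversampling proportional to $r$. Constant oversampling does suffice if row sketches are used and the normalization between layers is omitted.

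## 1. Introduction

The hierarchical Tucker decomposition (HTD) [6, 8] stores a tensor of order $d$ through nested subspaces attached to a dimension tree. It is usually computed by truncated SVDs in the leaves-to-root (LTR) direction, with an error of at most $\sqrt{2d-3}$ times the optimal one [6]. Leys, Meerbergen, Vannieuwenhoven, and Vivet [13] recently showed that Hackbusch's sequential root-to-leaves (RTL) direction [7] can be much faster once the SVDs are randomized.

Two error bounds are given in [13, section 4.3]. The first allows any quasi-optimal projections and is exponential in the number of layers. The second is at most $\sqrt2(d-1)$. It rests on an interlacing property: an exact SVD truncation at a node does not increase the singular values at its descendants. Randomized SVDs lack this property, which leaves the fast algorithm without a polynomial guarantee.

This paper asks how large a sketch must be for RTL truncation to remain stable. Let $r$ be the target rank, $p\ge2$ the oversampling, and $\gamma=r/(p-1)$. We show that a layer multiplies the expected squared distance to the optimal subspaces by at most $\max\{1,\gamma\}$. We also show that the standard range finder multiplies the energy of white noise by $\gamma$ per layer on average. Hence, the threshold between polynomial and exponential error is exactly $p=r+1$.

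For example, take a tensor train with $d=8$ and $r=100$. The quasi-optimality factor is at least $78\,125$ with the customary $p=5$, and less than $10$ with $p=101$.

The factor $1+\gamma$ for a single randomized SVD is due to Halko, Martinsson, and Tropp [9]. The sharpness of such bounds and the effect of noise on one SVD were studied in [4, 15, 16], and the sharpness of deterministic Tucker bounds in [5]. In randomized Tucker and tensor train algorithms [10, 14], the factor does not compound. There, earlier projections multiply the current matricization from the left or the right, so they cannot increase its singular values. The randomized tree methods of [1, 11] sketch or sample the input rather than the truncated parent. Errors also propagate between levels in peeling algorithms for hierarchical matrices [2], through the subtraction of inexact blocks. To our knowledge, no oversampling threshold for RTL truncation has been identified before.

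Section 2 fixes the notation and the algorithm. Section 3 proves the upper bound and section 4 the lower bounds. Section 5 treats the variant without normalization, and section 6 concludes.

## 2. Preliminaries

The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. All projectors are orthogonal, and $P^\perp=I-P$. Inequalities between symmetric matrices refer to the semidefinite order. We write $[X]_r$ for a rank-$r$ truncated SVD and $\tau_r(X)=\|X-[X]_r\|$.

### 2.1. Randomized singular value decomposition

Let $r\ge1$, $p\ge2$, and let $\Omega$ be a standard Gaussian matrix with $\ell=r+p$ columns. There are two basic methods [9].

- The *column sketch* takes the projector $Q$ onto $\operatorname{span}(X\Omega)$ and sets $\widehat X=[QX]_r$.
- The *row sketch* takes the projector $Q$ onto $\operatorname{span}(X^\top\Omega)$ and sets $\widehat X=[XQ]_r$.

The *randomized projector* $P$ projects onto $\operatorname{span}(\widehat X)$. Thus, $\widehat X=PX$ for the column sketch and $\widehat X=PXQ$ for the row sketch. By orthogonal invariance, the distribution of $P$ depends on $X$ only through the Gram matrix $XX^\top$.

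Let $\Gamma$ be an $r\times\ell$ standard Gaussian matrix and $\xi=\|\Gamma^\dagger\|^2$. Then $\xi$ is the sum of the $r$ diagonal entries of $(\Gamma\Gamma^\top)^{-1}$, each of which is the reciprocal of a $\chi^2_{p+1}$ variable. With the arithmetic–harmonic mean inequality, this gives
$$
\mathbb E\,\xi=\gamma:=\frac r{p-1},\qquad \mathbb E\,\xi^{-1}\le\frac{p+1}{r}.\tag{2.1}
$$

### 2.2. Hierarchical Tucker decomposition

Consider a dimension tree with $d$ leaves in which every internal node has at least two children. Node $t$ carries a set of modes $\mathcal I_t$, and $\mathcal A_t$ is the matricization of the real tensor $\mathcal A$ with these modes as row index. A projector on the modes $\mathcal I_t$ also acts on tensors, as the identity on the other modes. Projectors on disjoint modes commute.

Ranks $r_t$ are prescribed on a nonempty set $\mathcal S$ of non-root nodes that contains all non-root ancestors of its members. The usual HTD takes all non-root nodes. The tensor train format takes the path $\{2,\dots,d\},\{3,\dots,d\},\dots,\{d\}$ in a linear tree. We denote by $\mathcal A^{\rm best}$ a closest tensor to $\mathcal A$ with rank at most $r_t$ at every $t\in\mathcal S$.

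The nodes of $\mathcal S$ at depth $l$ form the layer $\mathcal S_l$, for $l=1,\dots,D$. For $s,t\in\mathcal S$, we write $s\prec t$ if $s$ is a proper ancestor of $t$, and $s\preceq t$ if equality is allowed. A node of $\mathcal S$ is *terminal* if it has no child in $\mathcal S$.

### 2.3. The randomized RTL projection

**Definition 2.1.** Order each layer, and for every $t\in\mathcal S_l$ fix a set $J_t\subset\mathcal S_l$ of nodes that precede $t$. Starting from $\mathcal X^0=\mathcal A$, put
$$
\mathcal Y^t=\Big(\prod_{s\in J_t}P_s\Big)\mathcal X^{l-1},\qquad 
\mathcal X^l=\Big(\prod_{t\in\mathcal S_l}P_t\Big)\mathcal X^{l-1}.
$$
Here $P_t$ is a randomized projector of $\mathcal Y^t_t$ with rank $r_t$, oversampling $p_t\ge2$, and an independent sketch $\Omega_t$. The output is $\widehat{\mathcal A}=\mathcal X^D$.

This is the projection of [13, section 4.2] with randomized SVDs. The choice $J_t=\emptyset$ gives a parallel higher-order SVD (T-HOSVD) in each layer. Taking the preceding siblings gives the mixed version (M-HOSVD) of [13], and taking all preceding nodes gives the sequential version. The algorithm in [13, section 4.4] works with smaller matrices, but its normalization step gives them the same Gram matrices.

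Put $\gamma_t=r_t/(p_t-1)$. The *quasi-optimality factor* $K$ is the least constant such that, for all mode sizes and all $\mathcal A$,
$$
\big(\mathbb E\|\mathcal A-\widehat{\mathcal A}\|^2\big)^{1/2}\le K\,\|\mathcal A-\mathcal A^{\rm best}\|.
$$

## 3. Error analysis

### 3.1. Motivation

Suppose that $X=U\Sigma V^\top+\varepsilon Z$, where the first term has rank $r$ and $Z$ is spread over many directions. Informally, a column sketch replaces $Z$ by $Z\Omega(V^\top\Omega)^\dagger V^\top$, whose squared norm is about $\gamma\|Z\|^2$. The new perturbation has low rank at the current node. After reshaping for a child, it is again spread over many directions, so the same step repeats. Section 4.1 makes this precise. We first show that nothing worse can happen, whatever the size and structure of the perturbation.

### 3.2. A replacement for interlacing

We need to know that no singular direction carries a large share of the sketching error. Approximate formulas for expected projectors that point to this fact appear in [3]. The threshold requires an exact constant, so we give a direct proof.

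**Lemma 3.1.** *Let $X=\sum_{i=1}^n\sigma_iu_iv_i^\top$ be a compact SVD, and let $Q$ project onto $\operatorname{span}(X\Omega)$. There are numbers $0\le e_i\le\sigma_i^2$, depending only on $\ell$ and the singular values, such that*
$$
\mathbb E[Q^\perp XX^\top]=\sum_ie_iu_iu_i^\top,\qquad 
\mathbb E[X^\top Q^\perp X]=\sum_ie_iv_iv_i^\top,\qquad 
(\ell-1)e_i\le\sum_je_j .
$$

*Proof.* We may assume that $X=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. We may also assume $n>\ell$, since otherwise $Q^\perp X=0$ almost surely. Changing the sign of a row of $\Omega$ shows that $\mathbb EQ^\perp$ is diagonal. The identities follow with $e_i=\sigma_i^2\,\mathbb EQ^\perp_{ii}$.

Fix $i$ and let $w\sim N(0,\sigma_i^2I_\ell)$ be the $i$th row of $X\Omega$. Multiply $\Omega$ from the right by an orthogonal matrix, depending only on $w$, that turns this row into $(\|w\|,0,\dots,0)$. The other rows keep their joint distribution and remain independent of $w$.

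Let $R$ be the projector in $\mathbb R^{n-1}$ onto the orthogonal complement of the last $\ell-1$ columns of $X\Omega$, and put $C=R\operatorname{diag}(\sigma_j^2)_{j\ne i}R$. Orthogonalizing the first column against the others gives $y=(\|w\|,z)$, with coordinate $i$ listed first. Given $R$, the vector $z\sim N(0,C)$ is independent of $w$.

Write $\nu=\|w\|^2+\|z\|^2$ and $s=\|z\|^2/\nu$. Since $Q^\perp=(1\oplus R)-yy^\top/\nu$,
$$
e_i=\sigma_i^2\,\mathbb Es,\qquad \sum_{j\ne i}e_j=\mathbb Eh,\qquad h:=\operatorname{tr}C-z^\top Cz/\nu\ge0 .
$$
Gaussian integration by parts, in $w$ and in $z$ respectively, gives
$$
\begin{aligned}
\mathbb E\big[\|w\|^2s\big]&=\sigma_i^2\,\mathbb E\big[\ell s-2s(1-s)\big]\ge(\ell-2)e_i,\\
\mathbb E\big[\|z\|^2(1-s)\big]&=\mathbb E\big[(1-s)(\operatorname{tr}C-2z^\top Cz/\nu)\big]\le\mathbb Eh .
\end{aligned}
$$
The left-hand sides are equal, so $(\ell-2)e_i\le\sum_{j\ne i}e_j$. ∎

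The first bound of the next lemma is the familiar one. The second takes the place of interlacing.

**Lemma 3.2.** *Let $\Pi$ be a fixed projector of rank at most $r$. For both the column and the row sketch,*
$$
\mathbb E\|P^\perp X\|^2\le\|X\|^2-\mathbb E\|\widehat X\|^2\le(1+\gamma)\|\Pi^\perp X\|^2,\tag{3.1}
$$
$$
\mathbb E\|\Pi^\perp PX\|^2\le\max\{1,\gamma\}\,\|\Pi^\perp X\|^2.\tag{3.2}
$$

*Proof.* Put $\tau=\tau_r(X)\le\|\Pi^\perp X\|$ and $\kappa=\sum_je_j/(\ell-1)$. By Lemma 3.1, $e_i\le\min\{\kappa,\sigma_i^2\}$. Hence, $(\ell-1)\kappa\le r\kappa+\tau^2$, that is,
$$
\kappa\le\tau^2/(p-1).\tag{3.3}
$$

Let $U_r,V_r$ contain the leading singular vectors of $X$. For the column sketch, $\|\widehat X\|\ge\|QXV_r\|$. For the row sketch, $\|\widehat X\|\ge\|U_r^\top XQ\|$. Applying Lemma 3.1 to $X$ or $X^\top$ gives
$$
\mathbb E\|\widehat X\|^2\ge\|X\|^2-\tau^2-r\kappa .\tag{3.4}
$$
Together with (3.3) and $\|PX\|\ge\|\widehat X\|$, this proves (3.1).

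Next, we show that in both cases
$$
\mathbb E\|\Pi^\perp PX\|^2\le\|\Pi^\perp X\|^2+(2r+1-\ell)\kappa .\tag{3.5}
$$

*Column sketch.* The matrix $PX$ equals $QX$ multiplied from the right by a projector. Moreover, $\|\Pi QX\|^2\ge\|\Pi X\|^2-2\operatorname{tr}(\Pi Q^\perp XX^\top)$. Therefore,
$$
\|\Pi^\perp PX\|^2\le\|QX\|^2-\|\Pi QX\|^2
\le\|\Pi^\perp X\|^2-\|Q^\perp X\|^2+2\operatorname{tr}(\Pi Q^\perp XX^\top).
$$
We have $\mathbb E\|Q^\perp X\|^2=(\ell-1)\kappa$, and the expected trace is at most $r\kappa$. This gives (3.5).

*Row sketch.* Splitting $PX=\widehat X+PXQ^\perp$ gives
$$
\|\Pi^\perp PX\|^2\le\|\Pi^\perp XQ\|^2+\|PXQ^\perp\|^2 .
$$
By Lemma 3.1 for $X^\top$, the first term has expectation
$$
\|\Pi^\perp X\|^2-\operatorname{tr}\Big(\Pi^\perp\sum_ie_iu_iu_i^\top\Big)\le\|\Pi^\perp X\|^2-(\ell-1)\kappa+r\kappa .
$$
The second term equals $\|PX\|^2-\|\widehat X\|^2\le\|X\|^2-\tau^2-\|\widehat X\|^2$. By (3.4), its expectation is at most $r\kappa$. This gives (3.5) again.

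Finally, $2r+1-\ell=(\gamma-1)(p-1)$, so (3.3) and (3.5) imply (3.2). ∎

### 3.3. The error bound

**Theorem 3.3.** *For every tree, every choice of the sets $J_t$, and every assignment of column and row sketches to the nodes,*
$$
K\le\sum_{l=1}^D\Big(\sum_{t\in\mathcal S_l}(1+\gamma_t)\prod_{s\prec t}\max\{1,\gamma_s\}\Big)^{1/2}.
$$
*In particular, if $p_t\ge r_t+1$ for all $t$, then*
$$
K\le\sqrt2\,\sum_{l=1}^D\sqrt{|\mathcal S_l|}\le2(d-1).
$$

*Proof.* Let $\Pi_t$ project onto $\operatorname{span}(\mathcal A^{\rm best}_t)$, and put $\phi_t=\mathbb E\|\Pi_t^\perp\mathcal Y^t\|^2$. The projectors of the other nodes in the layer of $t$ commute with $\Pi_t$. For $t\in\mathcal S_1$, this gives
$$
\phi_t\le\|\Pi_t^\perp\mathcal A\|^2\le\|\mathcal A-\mathcal A^{\rm best}\|^2 .
$$

Now let $t$ have parent $s\in\mathcal S_l$. The subspaces of $\mathcal A^{\rm best}$ are nested, so $\Pi_s\le\Pi_t$ as operators on tensors. Hence,
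$$
\|\Pi_t^\perp\mathcal Y^t\|\le\|\Pi_t^\perp\mathcal X^l\|\le\|\Pi_s^\perp\mathcal X^l\|\le\|\Pi_s^\perp P_s\mathcal Y^s\| .
$$
Conditioning on $\mathcal Y^s$ and using (3.2) gives $\phi_t\le\max\{1,\gamma_s\}\phi_s$.

Within a layer, $\mathcal X^{l-1}-\mathcal X^l$ is the sum of the mutually orthogonal tensors $P_t^\perp\big(\prod_{s\text{ before }t}P_s\big)\mathcal X^{l-1}$. Each has norm at most $\|P_t^\perp\mathcal Y^t\|$. By (3.1),
$$
\mathbb E\|\mathcal X^{l-1}-\mathcal X^l\|^2\le\sum_{t\in\mathcal S_l}(1+\gamma_t)\phi_t .
$$
Minkowski's inequality over the layers proves the first claim. The second follows from $\gamma_t\le1$, the Cauchy–Schwarz inequality, $D\le d-1$, and $|\mathcal S|\le2d-2$. ∎

The sum $\sum_l\sqrt{|\mathcal S_l|}$ is the factor obtained for exact SVDs in [13]. Sketches of size $2r+1$ recover it up to $\sqrt2$ and leave the asymptotic cost of the algorithm unchanged.

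## 4. Sharpness of the threshold

### 4.1. White noise

We begin with the first-order effect of one column sketch.

**Lemma 4.1.** *Let $X=X_0+\varepsilon X_1+o(\varepsilon)$, where $X_0=U\Sigma V^\top$ is a compact SVD of rank $r$. Put $\Pi=UU^\top$ and $Y=\Pi^\perp X_1$. Fix $\Omega$ such that $\Gamma=V^\top\Omega$ has rank $r$, and let $W$ be an orthonormal basis of $\ker\Gamma$. Suppose that $Y\Omega W$ has rank $p$, and let $R$ project onto its span. Then the column sketch gives $P=\Pi+\varepsilon\dot P+o(\varepsilon)$, where*
$$
\dot PX_0=\big(R^\perp Y\Omega\Gamma^\dagger+RYV\big)V^\top .
$$

*Proof.* The matrix $[X\Omega\Gamma^\dagger,\ \varepsilon^{-1}X\Omega W]$ has the same span as $X\Omega$. It converges to $[U\Sigma,\ X_1\Omega W]$, which has full column rank. Hence, $Q\to\Pi+R$. Since $Q^\perp X\Omega=0$ and $X_0(I-\Omega\Gamma^\dagger V^\top)=0$,
$$
Q^\perp X=Q^\perp X(I-\Omega\Gamma^\dagger V^\top)=\varepsilon R^\perp Y(I-\Omega\Gamma^\dagger V^\top)+o(\varepsilon).
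$$
Thus, $QX=X_0+\varepsilon\Delta+o(\varepsilon)$ with $\Delta=X_1-R^\perp Y(I-\Omega\Gamma^\dagger V^\top)$.

The projector onto the $r$ leading left singular vectors is smooth near $X_0$. Its derivative in direction $\Delta$ is $\Pi^\perp\Delta X_0^\dagger+(\Pi^\perp\Delta X_0^\dagger)^\top$. Therefore, $\dot PX_0=\Pi^\perp\Delta VV^\top$, which is the stated formula. ∎

Let $\mathcal B$ be any fixed tensor with $\operatorname{rank}\mathcal B_t=r_t$ for all $t\in\mathcal S$. Pad it with zeros so that all modes have size $N$. Let $\mathcal Z$ have independent centered Gaussian entries of variance $N^{-d}$, so that $\mathbb E\|\mathcal Z\|^2=1$. The limit in the next theorem is a multiplicative cascade in the sense of [12].

**Theorem 4.2.** *Apply Definition 2.1 to $\mathcal A=\mathcal B+\varepsilon\mathcal Z$, with all $J_t=\emptyset$ and with column sketches that do not depend on $\varepsilon$. As $N\to\infty$, the limit on the left below exists with probability tending to one, and*
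$$
\lim_{\varepsilon\to0}\frac{\|\mathcal A-\widehat{\mathcal A}\|^2}{\varepsilon^2}\ \longrightarrow\ 1+\sum_{t\ \mathrm{terminal}}\ \prod_{s\preceq t}\xi_s
$$
*in distribution. The $\xi_s$ are independent and distributed as in (2.1), with parameters $r_s,p_s$. Consequently,*
$$
K^2\ge1+\sum_{t\ \mathrm{terminal}}\ \prod_{s\preceq t}\gamma_s .\tag{4.1}
$$

*Proof.* We write $\approx$ when a difference tends to zero in norm, in probability, as $N\to\infty$. Let $\mathcal B_t=U_t\Sigma_tV_t^\top$ be compact SVDs. Put $\Pi_t=U_tU_t^\top$, $\Gamma_t=V_t^\top\Omega_t$, and $\xi_t=\|\Gamma_t^\dagger\|^2$. Define tensors by $\mathcal Z^{\rm root}=\mathcal Z$ and
$$
\mathcal Z^t_t=\mathcal Z^s_t\,\Omega_t\Gamma_t^\dagger V_t^\top,\qquad s=\operatorname{parent}(t).
$$

*Step 1: the size of $\mathcal Z^t$.* The tensor $\mathcal Z^s$ arises from $\mathcal Z$ by a linear map that acts only on modes outside $\mathcal I_s$ and does not depend on $\mathcal Z$. Given the sketches, each of the $r_s$ columns of $\mathcal Z^s_sV_s$ therefore has independent, identically distributed, centered Gaussian entries. If $s$ is the root, take the single column $\operatorname{vec}\mathcal Z$.

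Reshape these columns into matrices $M_i$ with row modes $\mathcal I_t$. Then $\mathcal Z^s_t(\mathcal Z^s_t)^\top=\sum_iM_iM_i^\top$. Both dimensions of $M_i$ are at least $N$, so $\|M_i\|_2/\|M_i\|\approx0$. Hence,
$$
\frac{\|\mathcal Z^s_t\|_2}{\|\mathcal Z^s\|}\approx0,\qquad
\frac{(\mathcal Z^s_t\Omega_t)^\top\mathcal Z^s_t\Omega_t}{\|\mathcal Z^s\|^2}\approx I.\tag{4.2}
$$
For the second relation, condition on $\mathcal Z^s$, which is independent of $\Omega_t$. The mean is $I$, and each entry has variance at most $2\|\mathcal Z^s_t\|_2^2/\|\mathcal Z^s\|^2$.

By induction, (4.2) gives
$$
\|\mathcal Z^t\|^2\approx\prod_{s\preceq t}\xi_s .\tag{4.3}
$$
In particular, these norms and their reciprocals are bounded in probability. We also have
$$
\Pi_t\mathcal Z^s\approx0\ \text{ if }s=\operatorname{parent}(t),\qquad 
\Pi_t\mathcal Z^s=\mathcal Z^s\ \text{ if }\mathcal I_s\cap\mathcal I_t=\emptyset .\tag{4.4}
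$$
The first relation follows from (4.2) because $\Pi_t$ has fixed rank. The second holds because $\Pi_t\mathcal B=\mathcal B$, so that $\Pi_t$ fixes the columns of $V_s$.

*Step 2: the iterates.* Let $\mathcal F_0$ consist of the root, and let $\mathcal F_l$ consist of $\mathcal S_l$ and the terminal nodes of smaller depth. We claim that, with probability tending to one,
$$
\mathcal X^l=\mathcal B+\varepsilon\dot{\mathcal X}^l+o(\varepsilon),\qquad\text{where}\quad\dot{\mathcal X}^l\approx\sum_{s\in\mathcal F_l}\mathcal Z^s .
$$
This is clear for $l=0$. Assume it for $l-1$, and let $t\in\mathcal S_l$ have parent $s$.

By (4.4), $Y=\Pi_t^\perp\dot{\mathcal X}^{l-1}_t$ satisfies $Y\approx\mathcal Z^s_t$. The difference is independent of $\Omega_t$, so $Y\Omega_t\approx\mathcal Z^s_t\Omega_t$ as well. By (4.2),
$$
(Y\Omega_t)^\top Y\Omega_t\approx\|\mathcal Z^s\|^2I,\qquad YV_t\approx0 .
$$
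Thus, the rank condition of Lemma 4.1 holds with probability tending to one. Since $W^\top\Gamma_t^\dagger=0$, we also get $RY\Omega_t\Gamma_t^\dagger\approx0$. The lemma now gives $\dot P_t\mathcal B\approx\mathcal Z^t$. By the product rule,
$$
\dot{\mathcal X}^l=\Big(\prod_{t\in\mathcal S_l}\Pi_t\Big)\dot{\mathcal X}^{l-1}+\sum_{t\in\mathcal S_l}\dot P_t\mathcal B .
$$
By (4.4), the first term retains, up to $\approx$, exactly the summands of the terminal nodes. This proves the claim.

*Step 3: the error.* The limit in $\varepsilon$ equals $\|\mathcal Z-\dot{\mathcal X}^D\|^2$. We have $\langle\mathcal Z,\mathcal Z^t\rangle\approx0$ because $\mathbb E\|\mathcal Z_tV_t\|^2\le r_t/N$. For distinct terminal nodes, $\langle\mathcal Z^t,\mathcal Z^s\rangle=\langle\Pi_t\mathcal Z^t,\mathcal Z^s\rangle\approx0$, because $\Pi_t\mathcal Z^t\approx\Pi_t\dot P_t\mathcal B=0$. The limit law follows from (4.3) and $\|\mathcal Z\|\approx1$.

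Finally, $\|\mathcal A-\mathcal A^{\rm best}\|\le\varepsilon\|\mathcal Z\|$, so $K^2\ge\mathbb E\|\mathcal A-\widehat{\mathcal A}\|^2/\varepsilon^2$, where the expectation includes $\mathcal Z$. Fatou's lemma, first in $\varepsilon$ and then in $N$, and (2.1) give (4.1). ∎

**Corollary 4.3.** *Use column sketches with the same $r$ and $p$ at all nodes of $\mathcal S$.*

1. *Let $\mathcal S$ be a path of $m$ nodes. If $p\ge r+1$, then $K\le\sqrt2\,m$. If $2\le p\le r$, then $\gamma>1$ and*
$$
\gamma^{m/2}\le K\le\frac{\sqrt{1+\gamma}}{\sqrt\gamma-1}\,\gamma^{m/2}.
$$
2. *Let $\mathcal S$ consist of all non-root nodes of a perfect binary tree, with T-HOSVD in each layer. If $2\le p\le r+1$, then*
$$
d^{(1+\log_2\gamma)/2}\le K\le5\,d^{(1+\log_2\gamma)/2}.
$$

*Proof.* On a path, all $J_t$ are empty. Both lower bounds are therefore cases of (4.1). Theorem 3.3 gives the upper bounds by summing $\sqrt{1+\gamma}\,\max\{1,\gamma\}^{(l-1)/2}$ over $l\le m$, and $\sqrt{1+1/\gamma}\,(2\gamma)^{l/2}$ over $l\le\log_2d$, respectively. ∎

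**Remark 4.4.** For $p\le r-2$, the growth is typical and does not come from rare sketches. By (2.1) and Markov's inequality, the limit variable on a path exceeds $\eta\,(r/(p+1))^m$ with probability at least $1-\eta$.

**Remark 4.5.** In [13], the side is chosen from the shape of the matrix, with a column sketch for tall matrices. Padding a mode of the terminal node with zeros makes every matrix on a path tall and does not affect the error of column sketches. Hence, part 1 of the corollary also holds for this rule. The experiments in [13] enlarge the sketch adaptively until a tolerance is met, so our fixed-rank results do not contradict them.

### 4.2. Row sketches and power iterations

One might expect a more accurate range finder to remove the need for large sketches. Put $q=2$ for the row sketch. Put $q=2k+1$ for the column sketch with $k\ge1$ power iterations, in which $X\Omega$ is replaced by $(XX^\top)^kX\Omega$.

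**Theorem 4.6.** *There is an absolute constant $c>0$ with the following property. If $\mathcal S$ is a path of $m$ nodes and one of these methods is used at every node, with parameters $r$ and $p$, then*
$$
K\ge\Big(c\,(r/p)^{\frac1{q(q+1)}}\Big)^{m/2}-1 .
$$

*Proof.* We construct a tensor whose signal singular values increase along the path at the same rate as the noise.

*Step 1: constants.* A standard Gaussian $n\times p$ matrix $g$ with $n\ge2p$ satisfies $\mathbb E\|g\|_2\le2\sqrt n$ and $\mathbb E\|g^\dagger\|_2\le2e/\sqrt n$ [9, Propositions 10.1 and 10.2]. Let $r\ge2p+1$, and let $g_1$ and $g_2$ be standard Gaussian of sizes $(r-1)\times p$ and $2p\times p$. By Markov's inequality, there is an absolute $C\ge2$ such that, with probability at least $1/2$, all generalized eigenvalues $\mu_i^2$ of $(g_1^\top g_1,g_2^\top g_2)$ satisfy
$$
r/(Cp)\le\mu_i^2\le Cr/p .\tag{4.5}
$$
Set
$$
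\rho_0=(Cp/r)^{1/q},\qquad a=\rho_0^{-1/(q+1)}/(8C^2).
$$
It suffices to prove $K\ge(a/2)^{m/2}-1$. We may assume $a\ge2$, which implies $\rho_0\le1/2$ and $r\ge2p+1$.

*Step 2: the tensor.* Take $r+2p$ states: a state $0$, then $r-1$ *signal* states, and $2p$ *noise* states. Let $\Lambda$ be large, and define transition probabilities $\pi_j$ as follows.

- A noise state moves to a uniformly chosen noise state.
- A signal state moves to $0$.
- State $0$ moves to each signal state with probability $a^j/\Lambda$ and otherwise stays.

Let $w_z$ equal $\Lambda$, $1$, or $\rho_0$ when $z$ is state $0$, a signal state, or a noise state, respectively. With standard basis vectors $\mathbf e$, define
$$
f_{m,z}=\mathbf e_z,\qquad 
f_{j,z}=\sum_{y}\sqrt{\pi_j(z,y)}\;\mathbf e_{(z,y)}\otimes f_{j+1,y},\qquad
\mathcal A=\sum_z\sqrt{w_z}\;\mathbf e_z\otimes f_{1,z}.
$$
Place these $m+1$ modes in the tree so that the $j$th node $t_j$ of the path contains exactly those on which $f_{j,z}$ lives. Give all other modes size one.

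The terms in which $z$ is not a noise state form a tensor of rank at most $r$ at every $t_j$. Hence, $\|\mathcal A-\mathcal A^{\rm best}\|^2\le2p\rho_0$.

For each $j$, the vectors $f_{j,z}$ are orthonormal. If a tensor has Gram matrix $H$ at $t_j$ in this basis, then its Gram matrix at $t_{j+1}$ is diagonal, with entries $\sum_zH_{zz}\pi_j(z,y)$. The algorithm therefore meets Gram matrices of the form
$$
G=\operatorname{diag}(\Lambda_j,\ \alpha_jI_{r-1},\ \beta_jI_{2p}).
$$

In these coordinates, the sketch spans a uniformly random subspace of codimension $p$. Represent it as $\operatorname{span}(g)^\perp$, where $g$ is a standard Gaussian matrix with $p$ columns, drawn independently for each node. Then $P$ projects onto the $r$ leading eigenvectors of
$$
M=G-g(g^\top G^{-1}g)^{-1}g^\top\quad(q=2),\qquad M=QGQ\quad(q\ge3),
$$
where $Q^\perp$ projects onto $\operatorname{span}(G^{-q/2}g)$. Fix matrices $g$ whose signal and noise blocks satisfy (4.5) at all nodes. This event has probability at least $2^{-m}$.

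*Step 3: one node.* We show inductively that, as $\Lambda\to\infty$,
$$
\Lambda_j=\Lambda+O(1),\qquad\alpha_j\to\alpha=a^{j-1},\qquad\beta_j\to\beta=\rho\alpha\quad\text{for some }\rho\in[\rho_0,1/2].
$$
This holds for $j=1$. Assume it for $j$. Let $G'$, $M'$, and $P'$ be the corresponding objects with state $0$ deleted, values $\alpha,\beta$, and target rank $r-1$.

The formulas for $M$ show that $M-\Lambda\mathbf e_0\mathbf e_0^\top$ is bounded and that its trailing block tends to $M'$. Thus, the leading eigenvector of $M$ is $\mathbf e_0+O(1/\Lambda)$, and $P\mathbf e_0=\mathbf e_0+O(1/\Lambda)$. We verify below that $M'$ has a gap after eigenvalue $r-1$. It follows that $(PGP)_{00}=\Lambda+O(1)$ and that the trailing block of $PGP$ tends to $P'G'P'$.

By simultaneous diagonalization, the span of $\binom{g_1}{g_2}$ has a basis $\mu_ix_i+y_i$, $i=1,\dots,p$, with orthonormal signal vectors $x_i$ and orthonormal noise vectors $y_i$. On each plane $\operatorname{span}(x_i,y_i)$, the matrix $M'$ has rank one and range spanned by $x_i-\sqrt{\theta_i}\,y_i$, where $\theta_i=\mu_i^2\rho^q$.

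The corresponding eigenvalue lies strictly between $\beta$ and $\alpha$. Indeed, it is a weighted mean of these numbers if $q\ge3$, and it is $\alpha+\beta$ minus a weighted harmonic mean if $q=2$. On the complement of the planes, $M'=G'$. Hence, the gap exists, and $P'$ retains the $p$ mixed directions and the remaining $r-1-p$ signal directions.

The trace of the noise block of $P'G'P'$ is therefore
$$
b=\alpha\sum_{i=1}^p\frac{\theta_i(1+\rho\theta_i)}{(1+\theta_i)^2}\le p\alpha .
$$
By (4.5), $1\le\theta_i\le C^2(\rho/\rho_0)^q$. Consequently,
$$
b\ge\frac\alpha4\sum_i(\theta_i^{-1}+\rho)\ge\frac{p\alpha}{4C^2}\big((\rho_0/\rho)^q+\rho\big)\ge\frac{p\alpha}{4C^2}\,\rho_0^{q/(q+1)}=2p\rho_0a^j .
$$
The last inequality bounds a sum from below by a weighted geometric mean of its terms. Since $\alpha_{j+1}\to a^j$ and $\beta_{j+1}\to b/(2p)$, the induction is complete.

*Step 4: the error.* Let $\Theta$ project onto the noise states in the last mode. Then $\|\Theta\mathcal A\|^2=2p\rho_0$, so Minkowski's inequality gives
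$$
\mathbb E\|\Theta\widehat{\mathcal A}\|^2\le2p\rho_0(1+K)^2 .
$$
By Step 3 for $j=m$ and Fatou's lemma, the lower limit of the left-hand side is at least $2^{-m}\cdot2p\rho_0a^m$. ∎

For each fixed $q$, a bound polynomial in $m$ thus requires $p$ to be at least a constant multiple of $r$.

## 5. Constant oversampling without normalization

A cheaper variant in [13, section 4.4] omits the normalization and passes the computed factors directly to the children. With T-HOSVD, it can be described as follows. Start from $F_{\rm root}=\operatorname{vec}\mathcal A$. For a node $t$ with parent $s$, reshape $F_s$ into a matrix $X^t$ with row modes $\mathcal I_t$. Its randomized SVD gives $P_t$ and a factor $F_t=U\Sigma$ with $F_tF_t^\top=\widehat{X^t}(\widehat{X^t})^\top$. The output is again the product of the $P_t$, in RTL order, applied to $\mathcal A$.

For column sketches on a path, $\widehat X=PX$ shows that this is the same algorithm as before, so the exponential growth remains. Row sketches behave differently.

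**Proposition 5.1.** *With row sketches at all nodes and any $p_t\ge2$, this variant satisfies*
$$
K^2\le\sum_{t\in\mathcal S}\sum_{s\preceq t}(1+\gamma_s)\le2(d-1)D\,\big(1+\max_t\gamma_t\big).
$$

*Proof.* A row sketch satisfies $\widehat X\widehat X^\top\le XX^\top$. Passing from the Gram matrix of a node to that of a child is a partial trace, which preserves this order. By induction,
$$
F_tF_t^\top\le X^t(X^t)^\top\le\mathcal A_t\mathcal A_t^\top .
$$
Let $\delta_t=\|X^t\|^2-\|F_t\|^2$. Applying (3.1) with the projector onto $\operatorname{span}(\mathcal A_t^{\rm best})$ gives $\mathbb E\delta_t\le(1+\gamma_t)\|\mathcal A-\mathcal A^{\rm best}\|^2$. Since $P_t^\perp F_t=0$,
$$
\|P_t^\perp\mathcal A\|^2=\operatorname{tr}\big(P_t^\perp(\mathcal A_t\mathcal A_t^\top-F_tF_t^\top)\big)\le\|\mathcal A\|^2-\|F_t\|^2=\sum_{s\preceq t}\delta_s .
$$
As in [6], repeated use of $\|\mathcal A-P\mathcal Y\|^2\le\|P^\perp\mathcal A\|^2+\|\mathcal A-\mathcal Y\|^2$ gives $\|\mathcal A-\widehat{\mathcal A}\|^2\le\sum_t\|P_t^\perp\mathcal A\|^2$. Taking expectations completes the proof. ∎

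## 6. Conclusions

The rule that a few extra samples suffice for a randomized SVD does not carry over to RTL truncation with prescribed ranks. The table summarizes the worst-case dependence on the depth, for $p\ge2$.

| Sketch | Normalization | Polynomial factor | Exponential factor |
|---|---|---|---|
| Column, or chosen by shape | yes | $p\ge r+1$ | $p\le r$ |
| Row | yes | $p\ge r+1$ | $p\le c'r$, for an absolute $c'>0$ |
| Row, with T-HOSVD | no | every $p$ | never |

The exact threshold for normalized row sketches remains open. It would also be useful to quantify Theorem 4.2 for finite mode sizes and noise levels, and to determine how the amplified noise affects the sketch sizes selected by adaptive range finders.
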